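\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bff}{\boldsymbol f}
\newcommand{\eps}{\boldsymbol\varepsilon}
\newcommand{\Vh}{\boldsymbol V_h}
\newcommand{\Zh}{\mathring{\boldsymbol V}_h}
\newcommand{\Vx}{\boldsymbol V^\xi}
\newcommand{\Qh}{\mathcal Q_h}
\newcommand{\Qx}{\mathcal Q^\xi}
\newcommand{\Th}{\mathcal T_h}
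\newcommand{\G}{\mathcal G_h}
\newcommand{\jump}[1]{[\![#1]\!]}

\begin{document}

\title[A Stokes preconditioner at reentrant edges]{Sharp iteration counts for an auxiliary space Stokes preconditioner on polyhedra with reentrant edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the auxiliary space preconditioner of Ayuso de Dios, Brezzi, Marini, Xu and Zikatanov for the slip Stokes problem on Lipschitz polyhedra whose largest dihedral angle $\omega$ exceeds $\pi$. On regularly refined meshes, with exact inner solves and in exact arithmetic, the worst-case number of conjugate gradient steps needed for a fixed error reduction is of exact order $h^{-(\omega-\pi)/(2\omega-\pi)}$. On general quasi-uniform meshes, and with any spectrally equivalent velocity solver, it is at most of this order and at least of order $|\log h|$.
\end{abstract}

\maketitle

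\section{Introduction}

This paper determines how a preconditioner for the Stokes problem with slip boundary conditions,
\begin{equation}\label{stokes}
\left\{\begin{aligned}
-\mathbf{div}(2\nu\eps(\bu))+\nabla p&=\bff, &\quad \dv\bu&=0 &&\text{in }\Omega,\\
\bu\cdot\bn&=0, & (\eps(\bu)\bn)\cdot\boldsymbol t&=0&&\text{on }\partial\Omega,
\end{aligned}\right.
\end{equation}
behaves when the domain is not convex. Here $\eps(\bu)$ is the symmetric gradient of the velocity and $\boldsymbol t$ is any tangent vector.

The $H(\dv)$-conforming discontinuous Galerkin (DG) methods of \cite{CKS,WY} give exactly solenoidal velocities. Ayuso de Dios, Brezzi, Marini, Xu and Zikatanov \cite{ABMXZ} used this to reduce \eqref{stokes} to a positive definite system with operator $A_h$, which they solve by preconditioned conjugate gradients (PCG). Their preconditioner is $B_h=\Pi_h\tilde B_h\Pi_h'$, where $\Pi_h$ is the discrete Helmholtz projection and $\tilde B_h$ is a solver for the velocity operator without constraint. Only second order problems have to be solved. They prove that $B_h$ is optimal when $\Omega$ is convex; the details are given in two dimensions, and the underlying estimate is stated in three as well. They also report five iterations on every level for an L-shaped polygon, which suggests that convexity is only a convenience.

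The closest result we know points in the same direction. For a preconditioner built from Poisson solvers for the simply supported plate, Zhang and Xu \cite{ZX} proved that each reentrant corner of a polygon causes at most one large eigenvalue, so that PCG still converges uniformly. Preconditioners of that kind for plates were studied earlier in \cite{BP}. The loss of $H^2$-regularity is also harmless for the block diagonal Stokes preconditioners in \cite{MSW}. Other solvers for the present discretization can be found in \cite{KM,Pazner}.

We show that the situation in three dimensions is different. Let $\Omega$ be a Lipschitz polyhedron with largest interior dihedral angle $\omega>\pi$, and put
\begin{equation}\label{exponents}
\alpha=\frac\pi\omega,\qquad s=1-\alpha\in(0,\tfrac12),\qquad
\beta=\frac{s}{1+s}=\frac{\omega-\pi}{2\omega-\pi}\in(0,\tfrac13).
\end{equation}
Let $n_h(\epsilon)$ be the least number of PCG steps that, in exact arithmetic, reduces the energy norm of the error by a fixed factor $\epsilon\in(0,1)$ for every right-hand side. Our main result, Theorem~\ref{main}, states that
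\[
n_h(\epsilon)\simeq h^{-\beta}
\]
if the inner solves are exact, as in the experiments of \cite{ABMXZ}, and the meshes are regular refinements of an arbitrary initial mesh. Thus $n_h\simeq h^{-1/4}$ for a backward-facing step or a Fichera corner. On arbitrary quasi-uniform meshes, and for any optimal $\tilde B_h$, we prove $|\log h|\lesssim n_h\lesssim h^{-\beta}$. Both bounds are attained by suitable $\tilde B_h$.

The first step is a two-sided estimate of the eigenvalues on quasi-uniform meshes. In decreasing order, and apart from the first $O(|\log h|)$, they satisfy $\lambda_j\simeq1+(jh)^{-2s}$. Such an estimate cannot give the algebraic lower bound, since PCG is fast whenever the large eigenvalues form a few tight clusters. The second step rules out clustering. We construct discrete waves that travel along the edge and use them to show that the numbers $\sqrt{\lambda_j}$ leave only gaps of bounded length in $[0,h^{-\beta}]$. The tools of the first step also apply to the L-shaped polygon tested in \cite{ABMXZ}. There the condition number grows like $h^{-2/3}$, but a single eigenvalue is responsible.

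We write $\|\cdot\|_{m,S}$ and $|\cdot|_{m,S}$ for Sobolev norms and seminorms (of Slobodeckij type for fractional $m$), and $\|\cdot\|$, $(\cdot,\cdot)$ for the $L^2$ norm and inner product. For complex functions all forms are sesquilinear. The constants in $\lesssim$ and $\simeq$ do not depend on $h$, on the index $j$, or on the wave number $\xi$ introduced later. The mesh size $h$ is always assumed small enough.

\section{Basic notations and the preconditioner}

\subsection{Discrete spaces}
Except in Section~\ref{sec:2d}, $\Omega\subset\R^3$ is a bounded connected Lipschitz polyhedron with $\omega>\pi$. We take $2\nu=1$, which does not affect $B_hA_h$. The meshes $\Th$ are conforming, shape-regular, quasi-uniform partitions into tetrahedra of diameter at most $h$.

As in \cite{ABMXZ}, $(\Vh,\Qh)$ is one of the pairs $\mathbf{RT}_k/\mathbb P^k$, $\mathbf{BDM}_k/\mathbb P^{k-1}$, $\mathbf{BDFM}_{k+1}/\mathbb P^k$, with fixed $k\ge1$. Velocities have zero normal trace on $\partial\Omega$ and pressures have zero mean. The canonical interpolant $I_h$ is local, reproduces linear fields, and satisfies $\dv I_h=P_h\dv$, where $P_h$ is the elementwise $L^2$ projection onto the pressure polynomials \cite{BBF}. The DG form is
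\[
a_h(\bv,\bw)=(\eps(\bv),\eps(\bw))_{\Th}-\langle\{\eps(\bv)\},\jump{\bw}\rangle
-\langle\jump{\bv},\{\eps(\bw)\}\rangle+\gamma\langle h_e^{-1}\jump{\bv},\jump{\bw}\rangle .
\]
The brackets denote integration over the interior faces $e$, $\{\cdot\}$ is the average, and $\jump{\bv}=\bv^1\odot\bn^1+\bv^2\odot\bn^2$, with $\odot$ the symmetrized tensor product. The penalty $\gamma$ is fixed and large enough in terms of $k$ and the shape regularity. We set $\|\bv\|_a^2=a_h(\bv,\bv)$ and, for scalar or vector functions,
\[
|w|_h^2=\sum_T|w|_{1,T}^2+|w|_*^2,\qquad |w|_*^2=h^{-1}\sum_e\|w^1-w^2\|_{0,e}^2 .
\]
The Korn inequality and the inf-sup condition of \cite[Section 4 and Appendix A]{ABMXZ} give
\begin{gather}
\|\bv\|\lesssim|\bv|_h\simeq\|\bv\|_a\lesssim h^{-1}\|\bv\|\qquad\forall\,\bv\in\Vh,\label{norms}\\
\dv:(\Vh,\|\cdot\|_a)\to(\Qh,\|\cdot\|)\ \text{ has a uniformly bounded linear right inverse.}\label{infsup}
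\end{gather}
The first inequality in \eqref{norms} is the broken Poincar\'e inequality, combined with $\int_\Omega\bv=-\int_\Omega x\,\dv\bv$. The last is an inverse inequality. For a piecewise polynomial $w$ of bounded degree, nodal averaging \cite{KP} gives a continuous piecewise polynomial $w^c$ with
\begin{equation}\label{avg}
h^{-1}\|w-w^c\|+|w-w^c|_h\lesssim|w|_* .
\end{equation}

\subsection{The preconditioner}
Let $\Zh$ be the divergence-free subspace of $\Vh$, let $\Pi_h$ be the $L^2$-orthogonal projection of $\Vh$ onto $\Zh$, and put $E_h=I-\Pi_h$. The range of $E_h$ consists of the discrete gradients $\G q$, $q\in\Qh$, defined by $(\G q,\bw)=-(q,\dv\bw)$ for $\bw\in\Vh$. Note that $E_h\bv$ depends only on $\dv\bv$.

The form $a_h$ defines operators $\tilde A_h$ on $\Vh$ and $A_h$ on $\Zh$, and $B_h=\Pi_h\tilde B_h\Pi_h'$. We call a symmetric $\tilde B_h$ \emph{optimal} if the spectrum of $\tilde B_h\tilde A_h$ lies in a compact subinterval of $(0,\infty)$ independent of $h$. The projection $\Pi_h$ is always applied exactly. With $\star$ denoting the $a_h$-adjoint,
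\begin{equation}\label{BA}
B_hA_h=\Pi_h(\tilde B_h\tilde A_h)\Pi_h^\star\quad\text{on }\Zh .
\end{equation}
We denote by $\lambda_1\ge\lambda_2\ge\dots$ the eigenvalues of $B_hA_h$ for $\tilde B_h=\tilde A_h^{-1}$. There are $\dim\Zh\simeq h^{-3}$ of them. By the min-max principle, the $j$th eigenvalue for any optimal $\tilde B_h$ is comparable to $\lambda_j$.

\begin{lemma}\label{proj}
All $\lambda_j$ are at least $1$. Those larger than $1$ coincide, with multiplicity, with the eigenvalues of $E_h^\star E_h$ larger than $1$.
\end{lemma}
\begin{proof}
Split $\Vh$ into $\Zh$ and its $a_h$-orthogonal complement. Then $\Pi_h=\left(\begin{smallmatrix}I&S\\0&0\end{smallmatrix}\right)$ for some $S$. Hence $\Pi_h\Pi_h^\star=I+SS^\star$ on $\Zh$, while $E_h^\star E_h=0\oplus(I+S^\star S)$.
\end{proof}

\subsection{An assumption on the meshes}
Place the origin at an interior point of an edge with angle $\omega$, and the $x_3$-axis along this edge. Let $(r,\theta)$ be polar coordinates in the $(x_1,x_2)$-plane, chosen so that near the origin $\Omega$ coincides with the wedge $W=K\times\R$, $K=\{0<\theta<\omega\}$. Let $D_\rho$ be the ball of radius $\rho$ about the origin.

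\begin{definition}
The meshes satisfy Assumption {\bf HP} if the origin and a radius $R>0$ can be chosen, independently of $h$, so that $\Omega\cap D_{4R}=W\cap D_{4R}$ and the following holds. In $D_{4R}$, $\Th$ coincides with a conforming mesh of $W$ that obeys the same shape and size bounds and is invariant under a translation of length $\tau\simeq h$ along the edge.
\end{definition}

\begin{lemma}\label{refine}
The successive regular (Freudenthal--Bey) refinements of any conforming tetrahedral mesh of $\Omega$ satisfy {\bf HP}.
\end{lemma}
\begin{proof}
After $J$ refinements, each initial tetrahedron carries the affine image of the partition of $\{1\ge x_1\ge x_2\ge x_3\ge0\}$ by the planes $x_i\in2^{-J}\mathbb Z$ and $x_i-x_l\in2^{-J}\mathbb Z$; see \cite{Bey}. These planes triangulate all of $\R^3$, invariantly under $2^{-J}\mathbb Z^3$. Take the origin at the midpoint of an edge of the initial mesh lying on the reentrant edge. The dihedral wedges of the initial tetrahedra around that edge tile $W$, and we extend the mesh of each tetrahedron to its wedge. On a common half-plane, both sides induce the lattice triangulation generated by the common face. The resulting mesh is conforming and invariant under $2^{-J}$ times the edge vector.
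\end{proof}

Assumption {\bf HP} is used only in Section~\ref{sec:bloch} and in Theorem~\ref{main}(b).

\section{The continuous Neumann problem}

We call $u\in H^1$ a \emph{Neumann solution} if $\Delta u\in L^2$ and $(\nabla u,\nabla\phi)=-(\Delta u,\phi)$ for all $\phi\in H^1$. Two regularity results are needed. First, there is $t>1/2$ such that
\begin{equation}\label{reg}
\|\nabla u\|_{t,\Omega}\lesssim\|\Delta u\|
\end{equation}
for all Neumann solutions on $\Omega$ \cite[Proposition 3.7]{ABDG}. We fix such a $t$ with $t<\alpha$.

Second, fix a smooth function $\zeta$ equal to $1$ on $[0,1]$ and supported in $[0,2)$. A Neumann solution $U$ in a plane sector of angle $\omega'\in(\pi,2\pi)$, supported in $\{r<2\}$, can be written as
\begin{equation}\label{gris}
U=U_R+b\,\zeta(r)\,r^{\pi/\omega'}\cos(\pi\theta/\omega'),\qquad
\|U_R\|_2+|b|\lesssim\|\Delta U\|+\|U\|_1 .
\end{equation}
For $\omega'<\pi$ the same holds with $b=0$ \cite[Chapter 2]{Grisvard}. We write $\psi=r^\alpha\cos\alpha\theta$ for the singular function of the largest angle.

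Regularity at the scale of the mesh will be measured by
\[
\eta(u;S)^2=h^{2t-2}\sum_{T\subset S}|\nabla u|_{t,T}^2,
\]
and $\eta(u)$ denotes the same quantity with the sum over all elements. A ball $D$ of radius $\rho\ge h$, centered in $\overline\Omega$, is \emph{admissible} if in the doubled ball $2D$ the domain coincides with its tangent cone at the center.

\begin{lemma}\label{local}
For a Neumann solution $u$ and an admissible ball $D$,
\[
\eta(u;D)\lesssim(\rho/h)^\kappa N,\qquad
N=\|\Delta u\|_{0,2D}+\rho^{-1}\|\nabla u\|_{0,2D}+\rho^{-2}\|u\|_{0,2D}.
\]
Here $\kappa=1-t$ if the center is a vertex, $\kappa=s$ if it lies inside an edge, and $\kappa=0$ otherwise. In the edge case, with $x_3$ along the edge, we also have $\|\partial_3\nabla u\|_{0,D}\lesssim N$. The same holds on $W$.
\end{lemma}
\begin{proof}
Scale to $\rho=1$ and center the ball at $0$. Since a radial function has zero normal derivative on a cone, $U=\zeta(|x|)u$ is a Neumann solution on the cone, with $\|U\|_1+\|\Delta U\|\lesssim N$. In the whole space or a half-space, $\|U\|_2\lesssim N$, which gives $\kappa=0$. At a vertex, a fixed dilation of $U$ is a Neumann solution on $\Omega$, and \eqref{reg} gives $\kappa=1-t$.

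At an edge, difference quotients in $x_3$ give $\|\partial_3\nabla U\|\lesssim N$. Hence \eqref{gris} applies on almost every cross section, with datum $\Delta U-\partial_3^2U$. The gradient of the singular function is $O(r^{\alpha-1})$ and its Hessian is $O(r^{\alpha-2})$. For a shift $m$ with $|m|\le1$, the squared $L^2$ norm of the increment of this gradient is therefore at most a constant times
\[
\int_0^{3|m|}r^{2\alpha-1}\,dr+|m|^2\int_{|m|}^\infty r^{2\alpha-3}\,dr\lesssim|m|^{2\alpha}.
\]
Splitting a general shift into its transversal and axial parts, we obtain $\|\nabla U(\cdot+m)-\nabla U\|\lesssim|m|^\alpha N$. In both estimates we integrate over those $x$ for which the segment $[x,x+m]$ lies in the domain. The elements are convex, so
\[
\eta(u;D)^2\lesssim h^{2t-2}N^2\int_{|m|\le h}|m|^{2\alpha-3-2t}\,dm\lesssim h^{-2s}N^2 .\qedhere
\]
\end{proof}

\section{The discrete Helmholtz decomposition near a reentrant edge}

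We first compare $E_h\bv$ with a continuous gradient, from above and from below.

\begin{lemma}\label{mixed}
Let $u$ be a Neumann solution, let $\bv\in\Vh$ satisfy $\dv\bv=P_h\Delta u$, and put $\by=E_h\bv$.
\begin{enumerate}
\item[(a)] We have $h^{-1}\|\by-\nabla u\|+|\by|_h\lesssim\eta(u)$.
\item[(b)] For every $C_0$ there are $M,c>0$ with the following property. Suppose that $(K\cap\{r<2Mh\})\times J$ lies in the domain, that $u=b(x_3)\psi$ there, and that $\eta(u)\le C_0h^{-s}\|b\|_{0,J}$. Then $|\by|_h\ge c\,h^{-s}\|b\|_{0,J}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $t>1/2$, the field $\nabla u$ has traces on the faces and no jumps. Scaling gives $h^{-1}\|\nabla u-I_h\nabla u\|+|I_h\nabla u|_h\lesssim\eta(u)$. The field $\bz=\by-I_h\nabla u$ belongs to $\Zh$, so it is orthogonal to both $\by$ and $\nabla u$. Hence $\|\bz\|\le\|\nabla u-I_h\nabla u\|$, and an inverse inequality proves (a).

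For (b), let $m$ be the vector of length $\ell=Mh$ along the bisector of $K$. Translations in this direction map $K$ into itself. Put $S=(K\cap\{r<\ell\})\times J$. By the homogeneity of $\psi$, then by (a) and \eqref{avg},
\begin{align*}
c_0\ell^\alpha\|b\|_{0,J}&\le\|\nabla u(\cdot+m)-\nabla u\|_{0,S}
\le2\|\nabla u-\by^c\|+\ell\,|\by^c|_1\\
&\le CC_0h^\alpha\|b\|_{0,J}+C\ell\,|\by|_h ,
\end{align*}
with $c_0>0$ and $C$ independent of $M$. Choose $M$ with $c_0M^\alpha\ge2CC_0$.
\end{proof}

The next lemma uses mean value conditions on an adapted covering, an idea that goes back to \cite{BS}. It needs no information on the vertex singularities beyond \eqref{reg}.

\begin{lemma}\label{codim}
There is $M_0$ such that, for $M_0h\le H\le1$, the estimate $\|E_h\bv\|_a\lesssim(H/h)^s\|\bv\|_a$ holds on a subspace of $\Vh$ of codimension $O(H^{-1}+|\log h|)$. The constants do not depend on $H$.
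\end{lemma}
\begin{proof}
Let $d_E$ and $d_V$ be the distances to the edges and to the vertices of $\Omega$, and put
\[
\delta=h+d_E+\min\{H,d_V\}.
\]
Then $|\nabla\delta|\le2$, and
\[
\int_\Omega\delta^{-3}\le\int_\Omega(H+d_E)^{-3}+\int_\Omega(h+d_V)^{-3}\lesssim H^{-1}+|\log h|.
\]
Given $\bv$, let $u$ be the Neumann solution with zero mean and $\Delta u=\dv\bv$.

\emph{The subspace.} For a small $\vartheta>0$, Vitali's lemma gives a covering of $\Omega$ by balls with centers $x^i\in\Omega$ and radii $\vartheta\delta(x^i)$ such that the concentric balls with one fifth of these radii are disjoint. There are $O(\vartheta^{-3}\int_\Omega\delta^{-3})$ of them. For small $\vartheta$, their dilates by a fixed factor have overlap bounded independently of $\vartheta$. We require $u$ to have zero mean on the intersection of each ball with $\Omega$. The local Poincar\'e inequality of a Lipschitz domain then gives
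$\|\delta^{-2}u\|\le C\vartheta\|\delta^{-1}\nabla u\|$. Testing the equation with $\delta^{-2}u$ gives
\[
\|\delta^{-1}\nabla u\|^2\le\big(\|\Delta u\|+4\|\delta^{-1}\nabla u\|\big)\|\delta^{-2}u\| .
\]
Fixing $\vartheta$ small enough, we conclude that
\begin{equation}\label{weighted}
\|\delta^{-1}\nabla u\|+\|\delta^{-2}u\|\lesssim\|\dv\bv\| .
\end{equation}

\emph{The estimate.} Choose $c_1$ small in terms of $\Omega$, then $c_2$ small in terms of $c_1$ and $\Omega$, and put $M_0=8/c_2$. To each $x\in\Omega$ we assign a ball, using the first of the following rules that applies.
\begin{itemize}
\item If $d_V(x)\le M_0h$, take radius $2M_0h$ about the nearest vertex.
\item If $d_E(x)\le c_1\delta(x)$, take radius $2c_1\delta(x)$ about a nearest edge point.
\item If $\operatorname{dist}(x,\partial\Omega)\le c_2\delta(x)$, take radius $2c_2\delta(x)$ about a nearest boundary point.
\item Otherwise take radius $c_2\delta(x)/2$ about $x$.
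\end{itemize}
In the last three cases $M_0h\le\delta(x)\le3d_V(x)$, and in the second $\delta(x)\le4H$. Thus every ball is admissible, its radius $\rho_x$ is at least $4h$, and $\delta\simeq\rho_x$ on the doubled ball. The point $x$ lies within $\rho_x/2$ of the center.

Apply Vitali's lemma to the balls of radius $\rho_x/20$ about $x$. The admissible balls assigned to the selected points have doubles of bounded overlap, and each element lies in one of them. The factor $(\rho/h)^\kappa$ of Lemma~\ref{local} is $O((H/h)^s)$ for the edge balls and $O(1)$ for all others. Summing squares and using \eqref{weighted}, we get $\eta(u)\lesssim(H/h)^s\|\dv\bv\|$. Lemma~\ref{mixed}(a) concludes the proof.
\end{proof}

\begin{theorem}\label{law}
On quasi-uniform meshes, $\lambda_j\gtrsim1+(jh)^{-2s}$ for all $j$. Moreover, there is a constant $C$ such that
\[
\lambda_j\simeq1+(jh)^{-2s}\qquad\text{for all } j\ge C|\log h| .
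\]
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{codim} with $H=\max\{C/j,M_0h\}$. If $C$ is large, the codimension is less than $j$, and the min-max principle and Lemma~\ref{proj} give the claim.

Since $\lambda_j\ge1$, it suffices to prove the lower bound when $jh$ is below a small constant. Choose points $x^1,\dots,x^j$ on the $x_3$-axis and $\rho\simeq1/j$ such that the balls of radius $3\rho$ about them are admissible and have disjoint doubles. For $c\in\R^j$ put
\[
u=\rho^{1/2-\alpha}\sum_{i=1}^jc_i\,\zeta(|x-x^i|/\rho)\,\psi .
\]
The function $\psi$ is harmonic, locally in $H^1$, and has zero normal derivative on $\partial W$. Hence $u$ is a Neumann solution. Scaling and Lemma~\ref{local} give $\|\Delta u\|\lesssim|c|$ and $\eta(u)\lesssim(\rho/h)^s|c|$.

Let $J$ be the union of the intervals of length $\rho$ centered at the points $x^i_3$. For $r<\rho/2$ and $x_3\in J$ we have $u=b(x_3)\psi$, with $\|b\|_{0,J}=\rho^s|c|$. By \eqref{infsup} there is $\bv$, linear in $c$, with $\dv\bv=P_h\Delta u$ and $\|\bv\|_a\lesssim|c|$. Lemma~\ref{mixed}(b) gives $\|E_h\bv\|_a\gtrsim(jh)^{-s}|c|$. These fields $\bv$ therefore form a space of dimension $j$ on which $\|E_h\bv\|_a\gtrsim(jh)^{-s}\|\bv\|_a$. We conclude by the min-max principle and Lemma~\ref{proj}.
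\end{proof}

\section{Discrete waves along the edge}\label{sec:bloch}

In this section {\bf HP} is assumed. We construct eigenfunctions on the wedge and cut them off to obtain approximate eigenfunctions on $\Omega$. This is a familiar device in Floquet theory \cite{Kuchment}. Here it requires care, because $E_h$ is nonlocal and its norm is unbounded as $h\to0$.

\subsection{The problem on the wedge}
Let $1\le\xi\le\pi/\tau$. A function $F$ on $W$ is a \emph{Bloch function} if $F(x+\tau e_3)=e^{i\xi\tau}F(x)$ and $F$ is square integrable over one period. Squared norms of Bloch functions, and forms with two Bloch arguments, are taken per unit length: we integrate over one period and divide by $\tau$. Ordinary norms over $W\cap D_{4R}$ are bounded by a constant times these norms.

Let $\Vx$ and $\Qx$ be the Bloch finite element spaces on the mesh of $W$, with zero normal trace in $\Vx$ and no mean value condition in $\Qx$. Let $\Pi$ be the $L^2$-orthogonal projection of $\Vx$ onto its divergence-free subspace, let $E=I-\Pi$, and put
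\[
\Sigma(\xi)=\sup_{0\ne\bv\in\Vx}\|E\bv\|_a/\|\bv\|_a .
\]
The following facts are proved in Appendix~\ref{app}.

\begin{proposition}\label{wedge}
Uniformly in $h$ and $\xi$:
\begin{enumerate}
\item[(a)] Every Bloch function is of the form $F=\partial_3F_1$, with $F_1$ a Bloch function and $\|F_1\|\le\|F\|/\xi$. Piecewise polynomial Bloch functions of bounded degree satisfy $\xi\|w\|\lesssim|w|_h$.
\item[(b)] Properties \eqref{norms} and \eqref{infsup} hold for $(\Vx,\Qx)$, and $|q|_h\lesssim\|\G q\|$ on $\Qx$.
\end{enumerate}
Moreover, for each $h$ the function $\Sigma$ is continuous.
\end{proposition}

In particular, the range of $E$ is $\G\Qx$, and Lemma~\ref{mixed} holds for Bloch functions, with $J=\R$ and the same proof.

\begin{lemma}\label{wave}
We have $\Sigma(\xi)\simeq(h\xi)^{-s}$. Moreover, there are $\sigma_0,M,c>0$ such that, whenever $\sigma=\Sigma(\xi)\ge\sigma_0$, some $\bv\in\Vx$ satisfies
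\begin{equation}\label{eig}
E^\star E\bv=\sigma^2\bv,\qquad\|\bv\|_a=1,\qquad\|\dv\bv\|_{0,\{r<M/\xi\}}\ge c .
\end{equation}
\end{lemma}
\begin{proof}
By Proposition~\ref{wedge}(a), every Bloch function $g$ is the Laplacian of a Bloch Neumann solution $u$, and $\xi^2\|u\|\le\xi\|\nabla u\|\le\|g\|$. Let $M$ exceed a suitable constant. Cover $W$ by admissible balls of radii comparable to $M/\xi$, so that each element lies in one of them, their doubles have bounded overlap, and the doubles of the edge balls lie in $\{r<M/\xi\}$. Summing the estimates of Lemma~\ref{local} per unit length gives
\begin{equation}\label{conc}
\eta(u)\lesssim\|g\|+(h\xi)^{-s}\big(M^s\|g\|_{0,\{r<M/\xi\}}+M^{s-1}\|g\|\big),
\end{equation}
with a constant independent of $M$. By Lemma~\ref{mixed}(a), $\Sigma(\xi)\lesssim(h\xi)^{-s}$.

For the converse we may assume that $h\xi$ is small, since $\Sigma\ge1$. Take $u=\xi^{-s}e^{i\xi x_3}\zeta(\xi r)\psi$. Then $\|\Delta u\|\lesssim1$, and $\eta(u)\lesssim(h\xi)^{-s}$ by \eqref{conc}. Choose $\bv$ with $\dv\bv=P_h\Delta u$ and $\|\bv\|_a\lesssim1$. Lemma~\ref{mixed}(b) gives $\|E\bv\|_a\gtrsim(h\xi)^{-s}$.

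Now let $\bv$ be any field with $\|\bv\|_a=1$ and $\|E\bv\|_a\ge\sigma/2$. From \eqref{conc},
\[
1\lesssim\sigma^{-1}+M^{s-1}+M^s\|\dv\bv\|_{0,\{r<M/\xi\}} .
\]
Fixing $M$ and $\sigma_0$ large, we obtain the last inequality in \eqref{eig} for every such $\bv$.

A normalized maximizing sequence $\bv_n$ satisfies $(E^\star E-\sigma^2)\bv_n\to0$, so any weak limit point lies in the kernel of $E^\star E-\sigma^2$. It is not zero, because the map $\bv\mapsto\dv\bv|_{\{r<M/\xi\}}$ has finite rank. After normalization it satisfies \eqref{eig}.
\end{proof}

\subsection{Application to the polyhedron}
Put $\chi=\zeta(|x|/R)$, so that $\nabla\chi\cdot\bn=0$ on the boundary, and define $X\bw=I_h(\chi\bw)$. For $\bw$ in $\Vh$ or in $\Vx$, the field $X\bw$ is supported in $D_{3R}$ and is a finite element field on both meshes. Forms with one argument supported in $D_{3R}$ are ordinary integrals. By Proposition~\ref{wedge}(a) and integration by parts,
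\begin{equation}\label{osc}
|(F,\Phi)|\lesssim\xi^{-1}\|F\|\,\|\partial_3\Phi\|\qquad\text{for $F$ Bloch and $\Phi$ supported in $D_{3R}$.}
\end{equation}

\begin{lemma}\label{cut}
\begin{enumerate}
\item[(a)] For $\bv\in\Vx$ and $\bw\in\Vh$,
\[
|a_h(X\bv,\bw)-a_h(\bv,X\bw)|\lesssim\xi^{-1}\|\bv\|_a\|\bw\|_a .
\]
\item[(b)] Let $\by=\G q$, with $q$ in $\Qh$ or in $\Qx$, let $q^*\in H^1$, and put $\bY=X\by+I_h(q^*\nabla\chi)$. Then $\bY\in\Vh$ and $\|\bY-X\by\|_a\lesssim\|q^*\|_1$. For every divergence-free $\bz$ in $\Vh$ or in $\Vx$,
\[
|(\bY,\bz)|\lesssim\big(h\|\by\|+h\|q^*\|_1+\|q-q^*\|\big)\|\bz\| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We start with a superapproximation estimate of the type used in \cite{NS}. On an element $T$ we have $X\bw-\chi\bw=(I_h-I)((\chi-\chi_T)\bw)$, where $\chi_T$ is a value of $\chi$ on $T$. By an inverse inequality, $|(\chi-\chi_T)\bw|_{2,T}\lesssim\|\bw\|_{1,T}$. As $I_h$ reproduces linear fields,
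\begin{equation}\label{super}
\sum_{i=0}^2h^i|X\bw-\chi\bw|_{i,T}\lesssim h^2\|\bw\|_{1,T}\lesssim h\|\bw\|_{0,T}.
\end{equation}

(a) Let $\|\bv\|_a=\|\bw\|_a=1$, and recall that $h\lesssim1/\xi$. By \eqref{super}, replacing $X$ by $\chi$ causes an error $O(h)$. The product rule gives
\[
a_h(\chi\bv,\bw)-a_h(\bv,\chi\bw)=\overline{d(\bw,\bv)}-d(\bv,\bw),
\]
where
\[
d(\bv,\bw)=(\eps(\bv),\bw\odot\nabla\chi)_{\Th}-\langle\jump{\bv},\{\bw\odot\nabla\chi\}\rangle .
\]
For piecewise polynomials, $|d(\bv,\bw)|\lesssim|\bv|_h\|\bw\|$. Hence $|d(\bw,\bv)|\lesssim\|\bv\|\lesssim1/\xi$, and $d(\bv,\bw)=d(\bv,\bw^c)+O(h)$.

Put $\Phi=\bw^c\odot\nabla\chi$, so that $\|\Phi\|_1\lesssim1$. Write the face term of $d(\bv,\bw^c)$ as half the sum over element boundaries, and replace $\Phi$ on $\partial T$ by its mean over $T$. By the trace and Poincar\'e inequalities the error is $O(h)$. Thus $d(\bv,\bw^c)=(F,\Phi)+O(h)$, where
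\[
F|_T=\eps(\bv)-\frac1{2|T|}\int_{\partial T\setminus\partial W}\jump{\bv}.
\]
This is a Bloch function with $\|F\|\lesssim1$, and \eqref{osc} proves (a).

(b) The field $q^*\nabla\chi$ is in $H^1$ and has zero normal trace, which gives the first two claims. Since $\dv\bz=0$, we have $(\by,X\bz)=-(q,\dv X\bz)=-(q\nabla\chi,\bz)$. Therefore
\[
(\bY,\bz)=(X\by-\chi\by,\bz)+(\by,\chi\bz-X\bz)+(I_h(q^*\nabla\chi)-q\nabla\chi,\bz).
\]
We bound the first two terms by \eqref{super} and the third by the interpolation estimate for $I_h$.
\end{proof}

We can now exclude large gaps in the spectrum.

\begin{theorem}\label{dense}
Under {\bf HP} there is $C$, independent of $h$, such that
\[
\min_j\big|\sqrt{\lambda_j}-\sigma\big|\le C\qquad\text{for all }\sigma\in[0,h^{-\beta}].
\]
\end{theorem}
\begin{proof}
It suffices to treat $\sigma\ge\sigma_0$, and we may enlarge the constant $\sigma_0$. We have $\Sigma(1)\gtrsim h^{-s}$ with $s>\beta$, and $\Sigma(\pi/\tau)\lesssim1$. By continuity, $\sigma=\Sigma(\xi)$ for some $\xi$. Then $\xi\simeq h^{-1}\sigma^{-1/s}\ge h^{-\beta}$. Since $\beta<t$,
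\begin{equation}\label{scales}
h+h^t+\xi^{-1}\lesssim h^\beta\le\sigma^{-1}.
\end{equation}

\emph{Step 1: the equations of the wave.} Take $\bv$ from \eqref{eig} and write $\by=E\bv=\G q$. Then $\|\by\|_a=\sigma$, and Proposition~\ref{wedge} gives
\begin{equation}\label{small}
\|q\|+|q|_h\lesssim\|\by\|\le\|\bv\|\lesssim\xi^{-1}.
\end{equation}
The eigenvalue equation reads $a_h(\by,E\bw)=\sigma^2a_h(\bv,\bw)$ for $\bw\in\Vx$. In particular, $a_h(\bv,\cdot)$ vanishes on divergence-free fields. By \eqref{infsup} on the wedge, it is represented by a pressure $p\in\Qx$. Let $\bff\in\Vx$ be the $L^2$ representative of $\bw\mapsto a_h(\by,\Pi\bw)$. Then
\begin{gather}
a_h(\bv,\bw)=(p,\dv\bw),\qquad a_h(\by,\bw)=\sigma^2(p,\dv\bw)+(\bff,\bw),\label{system}\\
\|p\|\lesssim1,\qquad\dv\bff=0,\qquad\|\bff\|\lesssim\sigma/h .\label{pf}
\end{gather}
The equations \eqref{system} also hold for finite element fields $\bw$ supported in $D_{3R}$. To see this, test with the Bloch field $\sum_{l\in\mathbb Z}e^{-i\xi l\tau}\bw(\cdot+l\tau e_3)$.

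\emph{Step 2: the approximate eigenfunction.} Let $\bY_1=X\by+I_h(q^c\nabla\chi)$ and $\tilde\by=E_h\bY_1$. Lemma~\ref{cut}(b) with $\bz=\Pi_h\bY_1$, together with \eqref{small} and \eqref{avg}, gives $\|\Pi_h\bY_1\|\lesssim h/\xi$. Hence $\|\tilde\by-X\by\|_a\lesssim1/\xi$.

Next, $\dv X(\by-\bv)=P_h(\nabla\chi\cdot(\by-\bv))$ has norm $O(1/\xi)$, and therefore so does $\dv(\tilde\by-X\bv)$. By \eqref{infsup} we can correct $X\bv$ to a field $\tilde\bv\in\Vh$ with the same divergence as $\tilde\by$, in such a way that
\begin{equation}\label{quasi}
E_h\tilde\bv=\tilde\by,\qquad\|\tilde\bv-X\bv\|_a+\|\tilde\by-X\by\|_a\lesssim\xi^{-1}.
\end{equation}
On elements inside $D_R$ we have $X\bv=\bv$. For small $h$ these elements cover $W\cap\{r<M/\xi,\ |x_3|<R/2\}$. Thus \eqref{eig} and \eqref{quasi} give $\|\tilde\bv\|_a\gtrsim1$.

\emph{Step 3: the test function.} Put $\|\bw\|_\sigma^2=\|\bw\|_a^2+\sigma^{-2}\|E_h\bw\|_a^2$. Let $\bw\in\Vh$ with $\|\bw\|_\sigma=1$, and write $\hat\bw=E_h\bw=\G\phi$. Let $\phi^*$ be the Neumann solution on $\Omega$ with zero mean and $\Delta\phi^*=\dv\bw$. We claim that
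\begin{equation}\label{phi}
\|\hat\bw\|+\|\phi^*\|_1+\|\partial_3\nabla\phi^*\|_{0,D_{2R}}\lesssim1,\qquad
\|\hat\bw-\nabla\phi^*\|\lesssim h^t,\qquad\|\phi-\phi^*\|\lesssim h .
\end{equation}
The first two bounds follow from \eqref{norms}, \eqref{reg} and Lemmas~\ref{local} and~\ref{mixed}(a). For the third, let $U$ be a Neumann solution with $\Delta U=g:=P_h\phi^*-\phi$. The field $\hat\bw-\nabla\phi^*$ is orthogonal to gradients, so
\[
\|g\|^2=(\phi^*-\phi,\dv I_h\nabla U)=(\hat\bw-\nabla\phi^*,I_h\nabla U-\nabla U)\lesssim h^{2t}\|g\| .
\]
As $2t>1$ and $\|\phi^*-P_h\phi^*\|\lesssim h$, the claim follows.

Let $\bY_2=X\hat\bw+I_h(\phi^*\nabla\chi)$. By Lemma~\ref{cut}(b), \eqref{pf} and \eqref{phi},
\begin{equation}\label{Y2}
\|\bY_2-X\hat\bw\|_a\lesssim1,\qquad|(\bff,\bY_2)|\lesssim\sigma .
\end{equation}

\emph{Step 4: the residual.} We use \eqref{quasi}, Lemma~\ref{cut}(a), \eqref{Y2} and \eqref{system}. Since $\|\hat\bw\|_a\le\sigma$ and $\sigma^2/\xi\lesssim\sigma$,
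\begin{align*}
a_h(E_h\tilde\bv,E_h\bw)&=a_h(\by,X\hat\bw)+O(\sigma)=a_h(\by,\bY_2)+O(\sigma)=\sigma^2(p,\dv\bY_2)+O(\sigma),\\
\sigma^2a_h(\tilde\bv,\bw)&=\sigma^2a_h(\bv,X\bw)+O(\sigma)=\sigma^2(p,\dv X\bw)+O(\sigma).
\end{align*}
Because $\dv\hat\bw=\dv\bw$, we have
\[
\dv(\bY_2-X\bw)=P_h\big[\Phi+\nabla\chi\cdot(\hat\bw-\nabla\phi^*+\bw^c-\bw)\big],\qquad
\Phi=\nabla\chi\cdot(2\nabla\phi^*-\bw^c)+\phi^*\Delta\chi .
\]
By \eqref{phi}, $\|\partial_3\Phi\|\lesssim1$. Hence \eqref{osc}, \eqref{phi} and \eqref{scales} give
\[
|(p,\dv(\bY_2-X\bw))|\lesssim\xi^{-1}+h^t+h\lesssim\sigma^{-1}.
\]
We have shown that
\[
\big|\sigma^{-2}a_h(E_h\tilde\bv,E_h\bw)-a_h(\tilde\bv,\bw)\big|\lesssim\sigma^{-1}\|\tilde\bv\|_\sigma\|\bw\|_\sigma\qquad\forall\,\bw\in\Vh .
\]
Expand $\tilde\bv$ in an $a_h$-orthogonal eigenbasis of $E_h^\star E_h$. This basis is also orthogonal for $\|\cdot\|_\sigma$, so some eigenvalue $\mu$ satisfies $|\mu-\sigma^2|\lesssim\sigma^{-1}(\mu+\sigma^2)$. For $\sigma_0$ large, this implies $\mu>1$ and $|\sqrt\mu-\sigma|\lesssim1$. By Lemma~\ref{proj}, $\mu$ is one of the $\lambda_j$.
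\end{proof}

\section{Convergence of the preconditioned iteration}

\subsection{Polynomial estimates}
Let $e_n$ be the error after $n$ PCG steps. By a theorem of Greenbaum \cite{Greenbaum},
\begin{equation}\label{minimax}
\max_{e_0\ne0}\frac{\|e_n\|_a}{\|e_0\|_a}=\min_{\deg P\le n,\ P(0)=1}\ \max_{\lambda\in\operatorname{spec}(B_hA_h)}|P(\lambda)| .
\end{equation}
Every $e_0\in\Zh$ is produced by some right-hand side, so $n_h(\epsilon)$ is the least $n$ for which \eqref{minimax} is at most $\epsilon$. The weight in the next proof is borrowed from the theory of incomplete polynomials \cite{Lorentz}.

\begin{lemma}\label{poly}
Suppose that every point of $[0,L]$ lies within distance $d$ of a finite set $S\subset(0,\infty)$. If $\deg P\le n$ and $P(0)=1$, then
\[
\max_{\sigma\in S}|P(\sigma^2)|\ge1-20\,nd/L .
\]
\end{lemma}
\begin{proof}
We may assume $n\ge1$ and $20nd<L$. Let $F(x)=P(L^2x^2)(1-x^2)^{3n}$ and $m=\max_{[-1,1]}|F|\ge1$. On $[-\frac12,\frac12]$ we have $|P(L^2x^2)|\le(4/3)^{3n}m$. By Chebyshev's growth inequality, $|P(L^2x^2)|\le4^{2n}(4/3)^{3n}m$ on $[-1,1]$. Hence $|F(x)|\le(16/27)^nm$ for $\sqrt3/2\le|x|\le1$, and the maximum is attained at some $x_*\in[0,\sqrt3/2]$.

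Since $\deg F\le8n$, Bernstein's inequality gives $|F'(x)|\le8nm(1-x^2)^{-1/2}\le20nm$ for $|x|\le\sqrt3/2+1/20$. Take $\sigma\in S$ with $|\sigma/L-x_*|\le d/L$. Then $|P(\sigma^2)|\ge|F(\sigma/L)|\ge m(1-20nd/L)$.
\end{proof}

\subsection{The number of iterations}

\begin{theorem}\label{main}
Let $\Omega\subset\R^3$ be a Lipschitz polyhedron with largest dihedral angle $\omega>\pi$, and let $\beta=(\omega-\pi)/(2\omega-\pi)$. Let the meshes be quasi-uniform and fix $\epsilon\in(0,1)$. For small $h$ the following hold, with constants that may depend on $\epsilon$.
\begin{enumerate}
\item[(a)] For every optimal $\tilde B_h$, we have $|\log h|\lesssim n_h(\epsilon)\lesssim h^{-\beta}$.
\item[(b)] Let $\tilde B_h=\tilde A_h^{-1}$, and assume {\bf HP}, which holds for the regular refinements of any initial mesh. Then
\[
c\,(1-\epsilon)\,h^{-\beta}\le n_h(\epsilon)\le C\log(2/\epsilon)\,h^{-\beta},
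\]
with $c,C>0$ independent of $h$ and $\epsilon$.
\item[(c)] On every quasi-uniform family of meshes, each of the two bounds in {\rm(a)} is attained, up to a constant factor, by some optimal $\tilde B_h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Lambda_j\simeq\lambda_j$ be the eigenvalues of $B_hA_h$ in decreasing order.

\emph{Upper bounds.} We remove the largest eigenvalues as in \cite{AL}. Let $J=\lceil h^{-\beta}\rceil$. By Theorem~\ref{law}, $\Lambda_J\lesssim h^{-2s(1-\beta)}=h^{-2\beta}$, while $\Lambda_{\min}\gtrsim1$. The polynomial $\prod_{j<J}(1-\lambda/\Lambda_j)$ vanishes at the first $J-1$ eigenvalues and has modulus at most $1$ on $[0,\Lambda_J]$. Multiply it by the Chebyshev polynomial for $[\Lambda_{\min},\Lambda_J]$, normalized at $0$, of degree $O(h^{-\beta}\log(2/\epsilon))$. This proves the upper bounds in (a) and (b).

\emph{Lower bound in {\rm(b)}.} By Theorem~\ref{dense} and Lemma~\ref{poly}, the quantity \eqref{minimax} is at least $1-Cnh^\beta$.

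\emph{Lower bound in {\rm(a)}.} Let $Q>2$. Consider the indices $\lceil h^{-1/2}\rceil m^i\le1/h$, with an integer $m$ that is large in terms of $Q$. By Theorem~\ref{law}, they give eigenvalues $\mu_0<\dots<\mu_N$ with $\mu_{i+1}\ge Q\mu_i$ and $N\ge c_Q|\log h|$. The Lagrange polynomials $\ell_i$ for these nodes satisfy
\[
|\ell_i(0)|=\prod_{l\ne i}|1-\mu_i/\mu_l|^{-1}\le(Q-1)^{-i}\prod_{l\ge1}(1-Q^{-l})^{-1}.
\]
The sum of the right-hand side over all $i\ge0$ tends to $1$ as $Q\to\infty$. Fix $Q$ so that this sum is less than $1/\epsilon$. If $\deg P\le N$ and $|P(\mu_i)|\le\epsilon$ for all $i$, then $|P(0)|<1$. Hence $n_h(\epsilon)>N$.

\emph{Proof of {\rm(c)}.} Let $\tilde B_h\tilde A_h$ be diagonal in an $a_h$-orthonormal eigenbasis of $\Pi_h^\star\Pi_h$, with entry $\theta_j\simeq1$ on the eigenvector for $\lambda_j$ and entry $1$ on the kernel. Then $\tilde B_h$ is optimal, and by \eqref{BA} the eigenvalues of $B_hA_h$ are the numbers $\theta_j\lambda_j$.

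We can choose $\theta_j\in[1,2)$ so that all of them are powers of $2$. Since $\lambda_1\lesssim h^{-2}$ by \eqref{norms}, there are then $O(|\log h|)$ distinct eigenvalues, and PCG terminates in that many steps. By Theorem~\ref{law}, we can instead arrange $\theta_j\lambda_j=(jh)^{-2s}$ for $h^{-\beta}\le j\le1/h$. Consecutive square roots then differ by at most $s(jh)^{-s}/j\le1$, and Lemma~\ref{poly} applies with $L=h^{-\beta}$ and $d=2$.
\end{proof}

\begin{remark}
The lower bounds concern the worst right-hand side, which depends on $h$; a particular force may need fewer steps. They apply to every iteration whose $n$th correction lies in the $n$th Krylov space of PCG, since PCG minimizes the energy error there. The solvers in {\rm(c)} are not meant for computation. They show that {\rm(b)} cannot be deduced from spectral equivalence alone. We have not proved {\rm(b)} for quasi-uniform meshes that violate {\bf HP}.
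\end{remark}

\subsection{The two-dimensional case}\label{sec:2d}
In the plane there is one singular function for each reentrant corner, instead of a family of them along an edge. The bound on $\lambda_{m+1}$ below is the counterpart of the result of \cite{ZX} for plates.

\begin{proposition}
Let $\Omega$ be a Lipschitz polygon with $m\ge1$ reentrant corners and largest angle $\omega$. Let the meshes be quasi-uniform and let $\tilde B_h$ be optimal. Then the condition number of $B_hA_h$ is comparable to $h^{-2(1-\pi/\omega)}$, whereas $\lambda_{m+1}\lesssim1$ and $n_h(\epsilon)\le m+C\log(2/\epsilon)$.
\end{proposition}
\begin{proof}
Lemmas~\ref{proj} and~\ref{mixed} hold with the variable $x_3$ omitted. Let $u$ be the Neumann solution with zero mean and $\Delta u=\dv\bv$. By localization and \eqref{gris}, $u$ is the sum of an $H^2$ function and $m$ singular functions. Their coefficients $b_i$ depend linearly on $\bv$ and are $O(\|\dv\bv\|)$. The increment estimate in the proof of Lemma~\ref{local} gives
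\[
\eta(u)\lesssim\|\dv\bv\|+h^{-s}\sum_{i=1}^m|b_i| .
\]
By Lemma~\ref{mixed}(a), $\lambda_1\lesssim h^{-2s}$. Imposing $b_1=\dots=b_m=0$ gives $\lambda_{m+1}\lesssim1$. Lemma~\ref{mixed}(b) and \eqref{infsup}, applied to $u=\zeta(r/\rho)\psi$ with a fixed small $\rho$, give $\lambda_1\gtrsim h^{-2s}$. The bound on $n_h$ follows by removing $m$ eigenvalues as in the proof of Theorem~\ref{main}.
\end{proof}

For the L-shaped polygon, $m=1$ and $2s=2/3$. The constant iteration counts reported in \cite[Section 7]{ABMXZ} agree with this proposition, although the condition number is unbounded under that refinement.

\appendix
\section{Proof of Proposition \ref{wedge}}\label{app}

\emph{Part {\rm(a)}.} Write $x'=(x_1,x_2)$. A Bloch function has an expansion
\[
F=\sum_{l\in\mathbb Z}F_l(x')e^{i\xi_lx_3},\qquad\xi_l=\xi+2\pi l/\tau,
\]
and $|\xi_l|\ge\xi$ because $\xi\le\pi/\tau$. Dividing each term by $i\xi_l$ gives the required primitive. In particular $\xi\|w^c\|\le\|\partial_3w^c\|$. The second claim follows from \eqref{avg} and $h\xi\lesssim1$.

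\emph{Korn's inequality.} On the Lipschitz domain $W\cap D_2$, Korn's inequality $|\bw|_1\lesssim\|\eps(\bw)\|$ holds for $H^1$ fields that vanish outside $D_1$. By dilation it holds, with the same constant, for all $H^1$ fields on $W$ with bounded support. Apply it to $\zeta(|x|/L)\bv^c$, square, divide by $L$ and let $L\to\infty$. This gives $|\bv^c|_1\lesssim\|\eps(\bv^c)\|$ per unit length. By \eqref{avg},
\[
|\bv|_h^2\lesssim\sum_T\|\eps(\bv)\|_{0,T}^2+|\bv|_*^2 .
\]
The right-hand side is comparable to $a_h(\bv,\bv)$ by the choice of $\gamma$. Together with (a) and an inverse inequality, this proves \eqref{norms}.

\emph{The right inverse.} Let $g=\sum_lg_l(x')e^{i\xi_lx_3}\in\Qx$. For each $l$, tile $K$ by triangles of fixed shapes with diameters comparable to $1/|\xi_l|$. On such a triangle $S$, let $b_S$ be the cubic bubble with integral $1$, and put $w_3=(i\xi_l)^{-1}b_S\int_Sg_l$. Then $g_l-i\xi_lw_3$ has zero mean on $S$. It is therefore the plane divergence of a field $\bw'\in H^1_0(S)^2$, depending linearly on $g_l$, with $|\bw'|_{1,S}\lesssim\|g_l\|_{0,S}$. By scaling, $\bw_l=(\bw',w_3)$ satisfies
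\[
|\bw_l|_{1,S}+|\xi_l|\,\|\bw_l\|_{0,S}\lesssim\|g_l\|_{0,S}.
\]
Hence $\bw=\sum_l\bw_le^{i\xi_lx_3}$ vanishes on $\partial W$, has divergence $g$, and satisfies $\|\bw\|_1\lesssim\|g\|$. The field $I_h\bw$ proves \eqref{infsup}.

\emph{The discrete gradient.} Elementwise integration by parts gives
\[
(\G q,\bw)=\sum_T(\nabla q,\bw)_T-\sum_e(q^1-q^2,\bw\cdot\bn^1)_e .
\]
Choose $\bw\in\Vx$ with the same interior moments as $\nabla q$ and with $\bw\cdot\bn^1=-h^{-1}(q^1-q^2)$ on interior faces. For each of the three families, these data are admissible degrees of freedom, and $\nabla q|_T$ belongs to the space defining the interior moments. Thus $(\G q,\bw)=|q|_h^2$, while $\|\bw\|\lesssim|q|_h$ by scaling. This completes (b).

\emph{Continuity.} Identify $\Vx$ and $\Qx$ with the $\ell^2$ spaces of degrees of freedom in one period, which do not depend on $\xi$. The mass, stiffness and divergence matrices $\mathbf M$, $\mathbf A$, $\mathbf D$ are trigonometric polynomials in $\xi\tau$ with bounded operators as coefficients. By (a) and (b), the operators $\mathbf M$, $\mathbf A$ and $\mathbf D\mathbf M^{-1}\mathbf D^*$ are positive and boundedly invertible. Hence the matrix
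\[
\mathbf E=\mathbf M^{-1}\mathbf D^*(\mathbf D\mathbf M^{-1}\mathbf D^*)^{-1}\mathbf D
\]
of $E$ is norm continuous in $\xi$, and so $\Sigma(\xi)=\|\mathbf A^{1/2}\mathbf E\mathbf A^{-1/2}\|$ is continuous. \qed

\end{document}
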